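# Newton Methods with a Single Inversion and the Cost of Avoiding the Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified continuous Newton method (MCNM) solves an equation $\varphi(x)=0$ in a Hilbert space with one inversion of the derivative, at the initial point $x_0$, but it uses the adjoint of the derivative throughout. The cost of giving up the adjoint is studied. Suppose that $\|\varphi(x_0)\|\le h$ and that, on the whole space, $\|\varphi'^{-1}\|\le1$, $\|\varphi'\|\le\kappa$ and $\varphi'$ is 1-Lipschitz. We count the evaluations that a deterministic method needs, in the worst case and in infinite dimension, to bring the residual down to 1. With the adjoint, $O(h)$ evaluations suffice for fixed $\kappa$. With only values of $\varphi$, directional derivatives and the initial inverse, the number is proved to be $2^{\Theta(h)}$ once $\kappa$ exceeds an absolute constant. It remains exponential if any fixed number of further inversions is allowed. For $1<\kappa\le1.003$, in contrast, it is $h^{\Theta(\ln\kappa)}$ as $h\to\infty$.

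AMS: 65J15, 65Y20, 58C15, 46B80

KEY WORDS: Continuous Newton method, adjoint operator, Jacobian-free method, lower complexity bound, bi-Lipschitz embedding.

## 1 Introduction

Consider the equation

$$\varphi(x)=0, \tag{1.1}$$

where the derivative of $\varphi$ is Lipschitz with constant $k$ and $\|\varphi'(x)^{-1}\|\le\beta$. Along the continuous Newton method ([8])

$$\dot x=-\varphi'(x)^{-1}\varphi(x),\qquad x(0)=x_0, \tag{1.2}$$

the residual decays like $e^{-t}$. Its Euler scheme, the damped Newton method, reaches the region of quadratic convergence in $O(h)$ steps, where $h=k\beta^2\|\varphi(x_0)\|$ ([14]). Each step requires a new inversion.

Airapetyan [1] showed that in a Hilbert space one inversion is enough. With $A=\varphi'(x)$ and a sufficiently large $\rho$, his MCNM reads

$$\dot x=-Y\varphi(x),\qquad \dot Y=-\rho^2(A^*AY+YAA^*)+2\rho^2A^*,\qquad Y(0)=\varphi'(x_0)^{-1}. \tag{1.3}$$

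Here the inverse has been traded for the adjoint, which is often unavailable too. A program that evaluates $\varphi$ gives $\varphi'(x)v$ by a finite difference, but it does not give $\varphi'(x)^*v$. Jacobian-free Newton–Krylov methods ([10]), Broyden's method and Anderson acceleration are designed for this situation, and they are commonly run with a preconditioner computed once. So it is natural to ask how far one inversion goes without the adjoint.

For linear equations, Krylov methods without the adjoint can stagnate on a cyclic shift ([12]). General lower bounds for matrix-vector methods are given in [7], and adjoint-free operator recovery is studied in [3]. These results do not answer the question, since a linear equation is solved by the initial inversion. Lower bounds for nonlinear systems, such as those in [18], give the method the whole derivative at every step, and then (1.1) costs only $O(h)$ steps.

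The main result, Theorem 3.1, is that every deterministic adjoint-free method needs $2^{\Omega(h)}$ evaluations on some smooth operators whose condition number is bounded by an absolute constant on the whole space. A fixed number of additional inversions, at points chosen by the method, does not change this. The bound is attained, up to the constant in the exponent, by continuation with Ulm's simultaneous inversion ([16]). We also prove that the exponential cost disappears if the condition number is at most $1.003$. In that case a method that carries the inverse from one scale to the next has polynomial cost. To our knowledge, neither the lower bound nor this change of behaviour was known.

The lower bound rests on a bi-Lipschitz embedding of a Hilbert space into itself that moves points by a bounded distance and yet misses a ball. It is in the spirit of the Lipschitz maps without approximate fixed points in [2]. Known tools used with it are the Gaussian embedding of [15], Klee's extension of an embedding by shears ([9]; see [11] for the bi-Lipschitz case), and the hiding of a chain of subspaces from an algorithm ([13, 5]).

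Sect. 2 contains the model and the upper bounds, and Sect. 3 the lower bounds. The theorems are proved in Sect. 4.

## 2 Methods with a Single Inversion

Let $B_1,B_2$ be real Banach spaces. After a translation and a rescaling of $x$ and $\varphi$, one may take $x_0=0$ and $k=\beta=1$.

**Condition A.** *The map $\varphi:B_1\to B_2$ is $C^1$, and there are $h\ge1$ and $\kappa\in(1,\infty]$ such that, for all $x,z\in B_1$,*

1. *$\varphi'(x)$ is invertible, $\|\varphi'(x)^{-1}\|\le1$ and $\|\varphi'(x)\|\le\kappa$;*
2. *$\|\varphi'(x)-\varphi'(z)\|\le\|x-z\|$;*
3. *$\|\varphi(0)\|\le h$.*

By Hadamard's theorem ([6]), a $C^1$ map with uniformly bounded inverse derivative is a diffeomorphism onto $B_2$. Hence (1.1) has exactly one solution, and

$$\|x-z\|\le\|\varphi(x)-\varphi(z)\|\le\kappa\|x-z\|. \tag{2.1}$$

**Definition 2.1** *In a* forward evaluation *a method names a finite-dimensional subspace of $B_1$ and receives the restriction of $\varphi$ to it. In a* full evaluation *it names a point and receives the germ of $\varphi$ there. A* method *is a deterministic rule that chooses evaluations from the previous answers and finally returns a point. The germ at $0$ and the numbers $h,\kappa$ are given in advance, and all other operations are free.*

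One forward evaluation covers any finite collection of values $\varphi(x)$ and products $\varphi'(x)v$, or an exact line search. A full evaluation gives $\varphi'(x)$, its inverse, its adjoint and all higher derivatives that exist. The lower bounds hold in this generous model. The upper bounds use single values and single products.

**Remark 2.2** *In a Hilbert space, with $\kappa<\infty$, the adjoint makes the problem cheap by the usual gradient method. Put $r=\varphi(x)$, $g=\varphi'(x)^*r$ and $\gamma=(\kappa^2+\|r\|)^{-1}$. Then*

$$\|\varphi(x-\gamma g)\|\le\|r\|-\frac{(2\gamma-\gamma^2\kappa^2)\|g\|^2}{2\|r\|}+\frac{\gamma^2\|g\|^2}{2}\le\Big(1-\frac\gamma2\Big)\|r\|.$$

*Each step lowers $\|r\|+\kappa^2\ln\|r\|$ by at least $1/2$. So $2h+2\kappa^2\ln(h/\varepsilon)+1$ steps give a residual at most $\varepsilon\le1$.*

The first upper bound follows by counting the operations in Ulm's iteration along the trajectory of (1.2).

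**Theorem 2.3** *Let Condition A hold and $0<\varepsilon\le1$. Given $\varphi'(0)^{-1}$, one can find $x$ with $\|\varphi(x)\|\le\varepsilon$ using at most $2^{13h+1}\log_2(2/\varepsilon)$ values of $\varphi$ and products $\varphi'(x)v$.*

**Theorem 2.4** *Let Condition A hold with $\kappa\le1.003$, and let $0<\varepsilon\le1$. Given $\varphi'(0)^{-1}$, one can find $x$ with $\|\varphi(x)\|\le\varepsilon$ using at most*

$$256\,h^{960\ln\kappa}\log_2(32h/\varepsilon)$$

*values of $\varphi$ and no further derivatives.*

## 3 Lower Bounds

From now on, in the lower bounds, $B_1=B_2=H$ is a real Hilbert space.

**Theorem 3.1** *There are absolute constants $\kappa_1$ and $C_0$ with the following properties.*

*1) Let $\dim H=\infty$, let $m\ge0$ be an integer and let $h\ge C_0^{m+1}$. For every method that makes at most $m$ full evaluations and at most $2^{h/C_0^{m+1}}$ forward evaluations, there is a $C^\infty$ operator $\varphi$, satisfying Condition A with $\kappa_1$ and $h$, on which the method returns a point $x$ with*

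$$\|\varphi(x)\|>h/C_0^{m+1}\ge1. \tag{3.1}$$

*2) For $m=0$, and for methods whose evaluations are pairs $(\varphi(x),\varphi'(x)v)$, the same holds in $H=\mathbb R^d$ for every $d\ge2^h$.*

**Theorem 3.2** *There is an absolute constant $c>0$ such that the following holds for $\dim H=\infty$, $1<\kappa\le2$ and $h\ge1$. A method without full evaluations that achieves $\|\varphi(x)\|\le1$ for all operators satisfying Condition A needs, in the worst case, at least $c\,h^{(\ln\kappa)/6}-1$ forward evaluations.*

For $\dim H=\infty$, let $N(\kappa,h)$ be the least number of forward evaluations with which a method without full evaluations guarantees $\|\varphi(x)\|\le1$ under Condition A. The four theorems give the following.

**Corollary 3.3** *If $\kappa\ge\kappa_1$ and $h\ge C_0$, then*

$$2^{h/C_0}<N(\kappa,h)\le2^{13h+1}.$$

*If $1<\kappa\le1.003$, then*

$$c\,h^{(\ln\kappa)/6}-1\le N(\kappa,h)\le256\,h^{960\ln\kappa}\log_2(32h).$$

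**Remark 3.4** *a) The operators of Theorem 3.1 satisfy Condition E of [1] in a large ball. So (1.3) converges on them, and by Remark 2.2 they are solved with $O(h)$ uses of the adjoint.*

*b) For $m+1\le\ln h/(2\ln C_0)$, the lower bound is still $2^{\sqrt h}$.*

*c) An exponentially large dimension is necessary in part 2), since $d$ products determine $\varphi'(x)$.*

*d) The constants $\kappa_1$ and $C_0$ are not optimized, and the growth of $N(\kappa,h)$ for $1.003<\kappa<\kappa_1$ is not determined here. The lower bounds are not claimed for randomized methods.*

## 4 Proofs

### 4.1 Proof of Theorem 2.3

Let $\delta=2/25$, $n=\lceil h/\delta\rceil$, $y_j=(1-j/n)\varphi(0)$, $x_0=0$ and $Y_0=\varphi'(0)^{-1}$. With $A_j=\varphi'(x_j)$, define for $j<n$

$$x_{j+1}=x_j-Y_j(\varphi(x_j)-y_{j+1}),\qquad Y_{j+1}=2Y_j-Y_jA_{j+1}Y_j.$$

We claim that $\|\varphi(x_j)-y_j\|\le\delta$ and $\|I-A_jY_j\|\le1/4$. If this holds for $j$, then $\|Y_j\|\le5/4$ and $\|x_{j+1}-x_j\|\le1/5$. Therefore

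$$\|\varphi(x_{j+1})-y_{j+1}\|\le\frac{2\delta}4+\frac1{50}\le\delta,\qquad \|I-A_{j+1}Y_j\|\le\frac14+\frac15\cdot\frac54=\frac12.$$

Since $I-A_{j+1}Y_{j+1}=(I-A_{j+1}Y_j)^2$, the claim follows.

Within distance $1/5$ of $x_n$ one has $\|I-\varphi'(x)Y_n\|\le1/2$. So the iteration $x\mapsto x-Y_n\varphi(x)$, started at $x_n$, halves the residual at each step. It stays in this ball, because its total length is at most $\frac54\cdot2\delta=\frac15$.

By the recursion, one application of $Y_j$ costs $2^j-1$ products. The total cost is at most $2^n\log_2(2/\varepsilon)$, and $n\le13h+1$. □

### 4.2 Proof of Theorem 2.4

Put $\ell=\ln\kappa\le0.003$. The next lemma is a quantitative form of the reflection proof of the Mazur–Ulam theorem (see [17]).

**Lemma 4.1** *For all $x,u,v\in B_1$,*

$$\|\varphi(x+u+v)-\varphi(x+u)-\varphi(x+v)+\varphi(x)\|\le8\ell(\|u\|+\|v\|). \tag{4.1}$$

**Proof.** It suffices to show that $\varphi(z)$ is within $4\ell\|a\|$ of $\frac12(\varphi(z+a)+\varphi(z-a))$, and to apply this to the two diagonals of the parallelogram. After translations one may assume that $z=0$ and $\varphi(-a)=-\varphi(a)$. Define

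$$g_0(x)=-\varphi^{-1}(-\varphi(x)),\qquad g_{j+1}(x)=-g_j^{-1}(-g_j(x)).$$

Each $g_j$ fixes $\pm a$. By (2.1), $g_j$ and $g_j^{-1}$ are Lipschitz with constant $\kappa^{2^j}$. Hence $\|g_j(0)\mp a\|\le\kappa^{2^j}\|a\|$, and so $\|g_j(0)\|\le\kappa^{2^j}\|a\|$.

On the other hand, $\|g_0(0)\|\ge2\|\varphi(0)\|/\kappa$, and

$$\|g_{j+1}(0)\|=\|g_j^{-1}(-g_j(0))-g_j^{-1}(g_j(0))\|\ge2\kappa^{-2^j}\|g_j(0)\|.$$

Thus $\|\varphi(0)\|\le2^{-j-1}\kappa^{2^{j+1}}\|a\|$. Choose $j$ with $s=2^{j+1}\ell\in(1/2,1]$. Since $e^s/s<4$, the bound follows. □

Denote $F_{x,r}(u)=(\varphi(x+ru)-\varphi(x))/r$. By (4.1),

$$\|F_{x,2r}(u)-F_{x,r}(u)\|\le8\ell\|u\|,\qquad \|F_{x+rv,r}(u)-F_{x,r}(u)\|\le8\ell(\|u\|+\|v\|). \tag{4.2}$$

Call a procedure $G$ a *solver of accuracy $\eta\le1/4$ at $(x,r)$* if $\|F_{x,r}(Gv)-v\|\le\eta$ whenever $\|v\|\le1$. Then $\|Gv\|\le5/4$ by (2.1). The operator $\varphi'(0)^{-1}$ is a solver of accuracy $1/8$ at $(0,1/4)$.

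A *move* replaces $(x,r)$ by $(x,2r)$, or by $(x+ru,r/2)$ with $\|u\|\le5/4$. By (4.2), a move increases the error of $G$ by at most $30\ell$. So a solver of accuracy $1/8$ still has accuracy $1/4$ after

$$p=\lfloor1/(240\ell)\rfloor\ge1/(480\ell)$$

moves. After every $p$ moves, replace $G$ by

$$\tilde Gv=Gv+\tfrac14G\big(4(v-F_{x,r}(Gv))\big).$$

By (4.1), adding the two terms produces an error at most $12.5\ell$. By (4.2), the factor $\frac14$ produces an error at most $5\ell$. Hence $\tilde G$ has accuracy $1/16+17.5\ell\le1/8$. After $j$ replacements, one call of the solver costs $2^j-1$ values of $\varphi$.

Starting at $(0,1/4)$, double $r$ until $r\ge h$. Now $\|\varphi(x)\|\le r$. The move to $(x+rG(-\varphi(x)/r),\,r/2)$ preserves this inequality. Repeat it until a pair $(\bar x,1/16)$ is reached. Altogether there are at most $2\log_2h+8$ moves. So one call of any of the solvers, together with one more value of $\varphi$, costs at most $256h^{2/p}\le256h^{960\ell}$.

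Finally, for $\|z-\bar x\|\le5/32$ and $\|v\|\le1$, the last solver satisfies

$$\|\varphi'(z)Gv-v\|\le\frac14+\frac1{32}\cdot\frac{25}{16}+\frac5{32}\cdot\frac54<\frac12.$$

Thus the iteration $x\mapsto x+\rho\,G(-\varphi(x)/\rho)$ with $\rho=\|\varphi(x)\|$, started at $\bar x$, halves the residual at each step and stays in this ball. The total number of calls is at most $\log_2(32h/\varepsilon)$. □

### 4.3 Proof of Theorem 3.1

We construct an operator on a long row of Hilbert spaces, called *sites*. A forward evaluation exposes only one new site, while the solution has a large component in the last site.

The basic element is a diffeomorphism $P$ of two sites that passes information backward but not forward (Lemmas 4.3–4.5). Two adjacent copies of $P$ can be deformed in bounded time into one copy that spans twice the distance (Lemma 4.6). This is the nested doubling familiar from quantum repeaters ([4]). Repeating it gives a row of exponential length (Lemma 4.7). The difficulty is to keep all derivatives and the inverse derivative bounded on the whole space. For this reason the deformations move points by bounded distances only.

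Let $E$ be a real separable infinite-dimensional Hilbert space. We write $C_b^\infty$ for smooth maps that are bounded together with each of their derivatives. For families, this is understood jointly in the variables and the parameters. Paths are concatenated after a reparametrization that makes them constant near their ends. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $x=(x_i)$ in a Hilbert sum, denote

$$q_i(x)=\sum_{j>i}\|x_j\|^2.$$

**Lemma 4.2** *Let $b_i(s,q,z)$, with $s\in[0,1]$ and $q\ge0$, be maps into Hilbert spaces that belong to $C_b^\infty$ uniformly in $i$. Suppose that they vanish when $z=0$ and when $q\ge4$. Then*

$$B(s,x)=\big(b_i(s,q_i(x),x_i)\big)_i$$

*belongs to $C_b^\infty$. If there are finitely many summands and the operators $I+\partial_zb_i$ have uniformly bounded inverses, then $I+\partial_xB$ has a uniformly bounded inverse. The bounds depend only on the bounds assumed for the $b_i$.*

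**Proof.** Put $\nu_i=\min(1,\|x_i\|)$ if $q_i(x)<4$, and $\nu_i=0$ otherwise. Then $\sum\nu_i^2\le5$. Where $q_i<4$, all derivatives of $q_i$ are bounded. A derivative of $b_i$ taken only in $s$ and $q$ vanishes at $z=0$, so it is $O(\nu_i)$.

Consequently the $r$-th derivative of the $i$-th component, applied to unit vectors with $x$-parts $\xi^1,\dots,\xi^r$, is at most $C_r(\nu_i+\sum_l\|\xi_i^l\|)$. These numbers have a bounded sum of squares. Taylor's formula, applied componentwise, gives the first statement.

The operator $I+\partial_xB$ is block triangular with invertible diagonal blocks. If it takes $\xi$ to $\eta$, then $S_i=\sum_{j\ge i}\|\xi_j\|^2$ satisfies

$$S_i\le(1+C\nu_i^2)S_{i+1}+C\|\eta_i\|^2.$$

Hence $\|\xi\|^2\le Ce^{5C}\|\eta\|^2$. □

The next lemma says that a bounded message can be stored in an arbitrary vector by a bounded perturbation, without losing the vector.

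**Lemma 4.3** *There are maps $e:E\times E\to E$ and $p,D:E\to E$ such that $e(x,w)-x$, $p(y)-y$ and $D(y)$ belong to $C_b^\infty$, $e(0,0)=0$, and*

$$p(e(x,w))=x,\qquad D(e(x,w))=w\qquad\text{for all }x\in E,\ \|w\|\le1. \tag{4.3}$$

**Proof.** Let $\mathcal W$ be an isonormal Gaussian process on $E$, and put $K(x)=\exp(i\mathcal W(x))$. Identify the complex $L^2$ space of the process, regarded as a real space, with $E$. Finiteness of the Gaussian moments gives $K\in C_b^\infty$, and

$$\langle K(x),K(y)\rangle=e^{-\|x-y\|^2/2}.$$

The map $K_0=K-K(0)$ satisfies $\frac12\min(1,\|x\|^2)\le\|K_0(x)\|^2\le2$.

First we store $w$ without trying to recover $x$. Identify $E$ with $\bigoplus_{i\ge1}E$, and fix a unitary map $J:E\oplus\mathrm{HS}(E)\to E$, where $\mathrm{HS}(E)$ is the space of Hilbert–Schmidt operators. Write $(w\otimes\xi)v=\langle\xi,v\rangle w$. Adjoin to $x=(x_i)_{i\ge1}$ a fixed unit vector $x_0$, and set

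$$\xi_i=3\chi(q_i(x))K_0(x_i),\qquad i\ge0.$$

The sum of $\min(1,\|x_i\|^2)$ over the indices with $q_i(x)\le1$ is at least 1. Indeed, either $i=0$ is among these indices, or the corresponding components have total squared norm greater than 1. Therefore $\sum\|\xi_i\|^2\ge4$. Also $\|\xi_i\|^2\le18$.

With $\bar w=\chi(\|w\|^2)w$, define $y=e_1(x,w)$ by

$$y_i=\big(1-\chi(q_{i-1}(x)/2)\big)x_i+J(\xi_{i-1},\,\bar w\otimes\xi_{i-1}),\qquad i\ge1.$$

Since $q_{i-1}=q_i+\|x_i\|^2$, Lemma 4.2 shows that $e_1(x,w)-x\in C_b^\infty$.

Let $\|w\|\le1$, and let $i_0\ge0$ be the first index with $q_{i_0}(x)<2$. Then $\xi_i=0$ for $i<i_0$, and

$$y_i=J(\xi_{i-1},w\otimes\xi_{i-1}),\quad \|y_i\|^2\le36\quad(i>i_0),\qquad q_{i_0}(y)\ge4. \tag{4.4}$$

For an arbitrary $y$, define $\zeta_i$ and $Z_i$ by

$$J(\zeta_i,Z_i)=\chi(q_i(y))\,\chi(\|y_i\|^2/36)\,y_i,\qquad i\ge1,$$

and put

$$D_1(y)=\psi\Big(\sum\|\zeta_i\|^2\Big)\sum Z_i\zeta_i,$$

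where $\psi$ is smooth and $\psi(s)=1/s$ for $s\ge1/2$. By Lemma 4.2, $D_1\in C_b^\infty$.

If $y=e_1(x,w)$, then by (4.4) the terms with $i\le i_0$ vanish, and $Z_i=w\otimes\zeta_i$ for the others. The components with $q_i(y)\le1$ are not cut off, and their total squared norm exceeds 1. So $\sum\|\zeta_i\|^2\ge1/2$ and $D_1(y)=w$.

Now identify the message space with $E\oplus E$ and put

$$e(x,w)=e_1\big(x,(w,K(x))/\sqrt2\big).$$

The two components of $\sqrt2D_1$ are $C_b^\infty$ maps $D$ and $\hat K$ that recover $w$ and $K(x)$ from $y=e(x,w)$. Differentiating the Gaussian kernel gives

$$K'(y)^*K(x)=\langle K(x),K(y)\rangle\,(x-y).$$

Since $\|x-y\|$ is bounded, this scalar product is at least some $s_0>0$. So one can take

$$p(y)=y+\psi_1(\langle\hat K(y),K(y)\rangle)\,K'(y)^*\hat K(y),$$

with $\psi_1$ smooth and equal to $1/s$ for $s\ge s_0$. A translation of $y$ makes $e(0,0)=0$. □

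Denote $e_0(x)=e(x,0)$, and $y^*=e(0,w^*)$ for a unit vector $w^*$. The map $D$ is Lipschitz, vanishes on $e_0(E)$ and takes $y^*$ to $w^*$. Hence

$$\operatorname{dist}(y^*,e_0(E))>0. \tag{4.5}$$

By an *embedding* of $X=E^r$ we mean a map $f:X\to X$ with $f(0)=0$ that has a left inverse $g$, with both $f-\mathrm{id}$ and $g-\mathrm{id}$ in $C_b^\infty$. An *isotopy* is a family $(f_s,g_s)$, $0\le s\le1$, with the same properties jointly in $s$. Two left inverses of one map are joined by a segment, so isotopies can be concatenated.

**Lemma 4.4** *If $f$ and $\tilde f$ are embeddings of $X$, then $f\times e_0$ and $\tilde f\times e_0$ are isotopic. The isotopy is stationary at the points $(x,v)$ with $f(x)=\tilde f(x)$.*

**Proof.** Let $g,\tilde g$ be the left inverses, $\Delta=\tilde f-f$ and $R>\sup\|\Delta\|$. First use

$$(x,v)\mapsto\big(f(x)+s\Delta(x),\ e(v,s\Delta(x)/R)\big).$$

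By (4.3), it has the left inverse $(y,y')\mapsto(g(y-RD(y')),p(y'))$. Then use

$$(x,v)\mapsto\big(\tilde f(x),\ e(v,(1-s)\Delta(x)/R)\big),$$

which has the left inverse $\tilde g\times p$. □

Next we extend embeddings to diffeomorphisms by Klee's construction. A *triple* $\tau=(b,c,a)$ consists of $C_b^\infty$ maps $b,a:X\to E$ and $c:E\to X$ that vanish at 0. For $\lambda\in[0,1]$, define $S_\lambda[\tau](x,w)=(x',w')$ by three shears:

$$\tilde w=w+\lambda b(x),\qquad x'=x+\lambda c(\tilde w),\qquad w'=\tilde w-\lambda a(x'). \tag{4.6}$$

This is a diffeomorphism of $X\times E$ that fixes 0. Both it and its inverse differ from the identity by $C_b^\infty$ maps, and $S_0[\tau]=\mathrm{id}$.

The triple *represents* $f$ if $c\circ b=f-\mathrm{id}$ and $a\circ f=b$. In that case

$$S_1[\tau](x,0)=(f(x),0). \tag{4.7}$$

Split the last factor as $E=W_0\oplus W_1$, with both parts infinite-dimensional. A triple *uses* $W_j$ if $a$ and $b$ take values in $W_j$ and $c$ factors through the projection onto $W_j$.

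**Lemma 4.5** *Every embedding is represented by a triple using $W_0$. Let $f_s$ be an isotopy, and let $\tau,\tau'$ use $W_0$ and represent $f_0,f_1$. Then there are a $C_b^\infty$ path of triples $\tau_s$ from $\tau$ to $\tau'$ and a smooth function $\theta:[0,1]\to[0,1]$, with $\theta(0)=0$ and $\theta(1)=1$, such that $\tau_s$ represents $f_{\theta(s)}$.*

**Proof.** Let $V:X\to E$ be an isometry with range in $W_j$, and let $R>\sup\|f_s-\mathrm{id}\|$. The triple

$$b=V(f_s-\mathrm{id}),\qquad c(w)=\chi(\|V^*w\|^2/R^2)V^*w,\qquad a=V(\mathrm{id}-g_s)$$

uses $W_j$ and represents $f_s$. Taking $j=0$ gives the first statement. Taking $j=1$ gives a path of triples, whose ends must be joined to $\tau$ and $\tau'$.

So let $(b,c,a)$ and $(\tilde b,\tilde c,\tilde a)$ represent the same $f$ and use $W_0$ and $W_1$ respectively. The triple

$$\big(\alpha b+\tilde\alpha\tilde b,\ \ \gamma c+(1-\gamma)\tilde c,\ \ \alpha a+\tilde\alpha\tilde a\big)$$

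represents $f$ while $(\alpha,\tilde\alpha,\gamma)$ runs along the polygon $(1,0,1)$, $(1,1,1)$, $(1,1,0)$, $(0,1,0)$. □

Fix a triple $\tau_0$ that uses $W_0$ and represents $e_0$. Put $P_\lambda=S_\lambda[\tau_0]$ and $P=P_1$. Thus $P(x,0)=(e_0(x),0)$. Superscripts such as $P^{xw}$ will name the variables on which a map acts, the other variables being unchanged. Denote $f^{[\mu]}(x)=\mu f(x/\mu)$.

**Lemma 4.6** *There are families of diffeomorphisms $\Sigma_{s,\lambda}$ of $E^4\ni(x,u,v,w)$ and $\Gamma_s$ of $E^3\ni(x,u,w)$ with the following properties. They fix 0, and they and their inverses differ from the identity by $C_b^\infty$ families. Moreover:*

*1) $\Sigma_{0,\lambda}=P_\lambda^{xu}P_\lambda^{vw}$, $\Sigma_{1,\lambda}=P_\lambda^{xw}$ and $\Sigma_{s,0}=\mathrm{id}$;*

*2) $\Sigma_{s,1}$ maps each of the subspaces $\{w=0\}$ and $\{u=v=w=0\}$ into itself;*

*3) $\Gamma_0=P^{xw}$, $\Gamma_1=(P^{[2]})^{xw}$, and $\Gamma_s$ maps $\{w=0\}$ into itself.*

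**Proof.** Take $X=E^3\ni(x,u,v)$ and apply Lemma 4.5 to the isotopy $P_s\times e_0$. Start from the triple $\tau_0$ acting on $v$, and end at any triple $\tau'$ that uses $W_0$ and represents $P\times e_0$. The first part of the path $\Sigma$ is

$$P_\lambda^{xu}\circ\big(P^{xu}_{\lambda\theta(s)}\big)^{-1}\circ S_\lambda[\tau_s].$$

It leads from $P_\lambda^{xu}P_\lambda^{vw}$ to $S_\lambda[\tau']$. For $\lambda=1$ it takes $(x,u,v,0)$ to $(P(x,u),e_0(v),0)$, by (4.7). So 2) holds on this part.

Lemma 4.4, applied first with the last and then with the first factor as the storing factor, gives isotopies

$$P\times e_0\ \simeq\ e_0\times\mathrm{id}\times e_0\ \simeq\ e_0\times\mathrm{id}\times\mathrm{id}.$$

Both are stationary on $\{u=v=0\}$. By Lemma 4.5 they lift to a path of triples $\tau_s$ from $\tau'$ to the triple $\tau_0$ acting on $x$. The second part of $\Sigma$ is $S_\lambda[\tau_s]$, and 2) again follows from (4.7).

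By dilation, Lemma 4.4 also holds with $e_0^{[2]}$ as the storing factor. Hence, on $E^2$,

$$e_0\times\mathrm{id}\ \simeq\ e_0\times e_0^{[2]}\ \simeq\ e_0^{[2]}\times e_0^{[2]}\ \simeq\ e_0^{[2]}\times\mathrm{id}.$$

Lift this to a path of triples $\tau_s$ from $\tau_0$ to its dilation $\tau_0^{[2]}$, both acting on $x$, and put $\Gamma_s=S_1[\tau_s]$. □

All these objects are now fixed, so their bounds are absolute constants.

**Lemma 4.7** *There are absolute constants $C$ and $c\in(0,1]$ with the following property. Let $L\ge1$ be an integer, $n=2^{L+1}$, and let $\mu\ge L$ be a power of two. Then there is a smooth map $(t,z)\mapsto\Phi_t(z)$ from $\mathbb R\times E^n$ to $E^n$ such that:*

*1) $\Phi_t=\mathrm{id}$ for $t\le1$;*

*2) its first and second derivatives in $(t,z)$, and the operators $(\partial_z\Phi_t)^{-1}$, are bounded by $C$;*

*3) if $0\le i<n$ and $z_j=0$ for $j>i$, then $\Phi_t(z)_j=0$ for $j>i+1$;*

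*4) $\|\Phi_t(z)\|+\|z_n\|\ge c\mu$ for all $z$ and all $t\ge5\mu$.*

**Proof.** For $0\le j\le L$, divide the $n$ sites into consecutive *$j$-blocks* of length $2^{j+1}$. For a block, let $q$ be the squared norm of the input on all later sites. Let $G_j(\lambda)$ act on a $j$-block as $P_\lambda$ on its first and last sites, and as the identity on the others. *State $j$* is the map that applies $G_j(\chi(q))$ to every $j$-block.

Starting at $t=1$, we pass through the following transitions. In each of them $s$ runs from 0 to 1.

(a) In one unit of time, pass from the identity to state 0 by applying $P_{s\chi(q)}$ to every 0-block.

(b) For $j=0,\dots,L-1$, pass from state $j$ to state $j+1$ in two units of time. Write the input of a $(j+1)$-block as two halves $(z',z'')$. During the first unit, apply

$$G_j\big((1-s)\chi(q+\|z''\|^2)+s\chi(q)\big)\ \text{ to }z',\qquad G_j(\chi(q))\ \text{ to }z''.$$

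During the second unit, apply $\Sigma_{s,\chi(q)}$ to the four sites at the ends of the two halves, taken in their natural order. By Lemma 4.6, this ends in state $j+1$.

(c) State $L$ is $P$ acting on $(z_1,z_n)$. For $\sigma=1,2,4,\dots,\mu/2$, pass from $P^{[\sigma]}$ to $P^{[2\sigma]}$ in $\sigma$ units of time by applying $\Gamma_s^{[\sigma]}$ to $(z_1,z_2,z_n)$.

(d) In $\mu$ units of time, subtract $s\mu y^*$ from the first component. Afterwards keep $\Phi_t$ constant.

The last transition ends at $t=2L+2\mu+1\le5\mu$, and 1) is clear.

In (a) and (b) the displacement of each block satisfies the hypotheses of Lemma 4.2, uniformly in $j$. In the first unit of (b), the derivative within a block is triangular with two uniformly invertible diagonal entries. This gives 2) for these transitions. In (c) and (d), space and time are dilated by the same factor $\ge1$, so 2) holds there as well.

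To prove 3) in (a) and (b), note that every block is mapped into itself and that a zero block stays zero. So only a block containing both sites $i$ and $i+1$ matters, and for it $q=0$.

- In (a), such a block ends at site $i+1$, and there is nothing to prove.
- In the first unit of (b), each half is mapped into itself and a zero half stays zero. A half containing both $i$ and $i+1$ is acted on by $G_j(1)$, and its last site is zero. That site stays zero because $P(x,0)=(e_0(x),0)$.
- In the second unit of (b), the last site $w$ of the block is zero. If $i$ precedes the site $u$, then also $u=v=0$, and these three sites stay zero by Lemma 4.6. Otherwise $w$ stays zero, and the site $v$, which immediately follows $u$, has index at most $i+1$.

In (c) and (d), property 3) holds because $z_n=0$ is preserved and otherwise only the first two sites change.

For $t\ge5\mu$, the first component of $\Phi_t(z)$ differs from $\mu(e_0(z_1/\mu)-y^*)$ by at most $C\|z_n\|$. Now 4) follows from (4.5). □

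The next lemma is the standard hiding argument ([13, 5]) in the form needed here.

**Lemma 4.8** *Let $\mathcal X=X_0\oplus\dots\oplus X_M$ be a separable Hilbert space. Put $\mathcal X_i=X_0\oplus\dots\oplus X_i$, with $\mathcal X_i=\mathcal X$ for $i\ge M$. Let $\Psi:\mathcal X\to\mathcal X$ equal $\mathrm{id}+\Psi(0)$ near 0, with $\Psi(0)\in X_0$. Suppose that for every $i$:*

*1) $\Psi(\mathcal X_i)\subset\mathcal X_{i+1}$;*

*2) near each point of $\mathcal X_i$, the map $\Psi-\mathrm{id}$ depends only on the component in $\mathcal X_{i+n}$ and takes values in $\mathcal X_{i+n}$.*

*Let a method in an infinite-dimensional $H$ make at most $N$ forward and $m$ full evaluations, where $N+mn<M$. Then there is an isometry $U:\mathcal X\to H$ such that, on the operator*

$$\varphi=\mathrm{id}+U\circ(\Psi-\mathrm{id})\circ U^*, \tag{4.8}$$

*the method returns a point $x$ with $U^*x\in\mathcal X_{M-1}$. For $m=0$, hypothesis 2) is not needed.*

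**Proof.** We define $U$ on the summands one after another, always leaving an infinite-dimensional orthogonal complement. Each new range is chosen orthogonal to all vectors and subspaces named by the method so far. Initially $U$ is defined on $X_0$, which determines the germ of $\varphi$ at 0.

Suppose that $U$ is defined on $\mathcal X_i$ when an evaluation is requested. The named vectors then have $U^*$-images in $\mathcal X_i$, whatever the later choices are. For a forward evaluation, extend $U$ to $\mathcal X_{i+1}$. For a full one, extend it to $\mathcal X_{i+n}$. By 1) or 2), the answer is now determined.

When the method stops, $i\le N+mn<M$. Choose the remaining ranges orthogonal also to the returned point. □

The operator (4.8) is orthogonally equivalent to $\Psi\oplus\mathrm{id}$, and $\|\varphi(x)\|\ge\|\Psi(U^*x)\|$.

**Proof of part 1).** Let $L$ and $\Lambda$ be powers of two, let $0<\eta\le1/2$, and put $\mu_l=\Lambda^{m-l}L$ for $0\le l\le m$. Let $\Phi^l$ be the map of Lemma 4.7 for $L$ and $\mu_l$. On $\mathcal X=\mathbb R\oplus(E^n)^{m+1}$ define

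$$\Psi(\xi,z^0,\dots,z^m)=\big(\xi-6\mu_0/\eta,\ \Phi^0_{t_0}(z^0),\ \dots,\ \Phi^m_{t_m}(z^m)\big),$$

$$t_0=\eta\xi,\qquad t_{l+1}=\eta\sqrt{1+\|z^l_n\|^2}.$$

The derivative $\Psi'$ is block bidiagonal. Its diagonal part is uniformly invertible, and the other part has norm at most $C\eta$. Fix $\eta$ as a sufficiently small absolute constant. Since each component involves only two consecutive groups of variables, one gets

$$\|\Psi'\|,\ \|\Psi'^{-1}\|,\ \|\Psi''\|\le C_1 \tag{4.9}$$

with an absolute constant $C_1\ge1$. Then fix $\Lambda\ge10/(\eta c)$.

Suppose that $\|\Psi\|\le cL/2$ at some point. Then $t_0\ge5\mu_0$. By part 4) of Lemma 4.7, the inequality $t_l\ge5\mu_l$ implies $\|z_n^l\|\ge c\mu_l/2$. For $l<m$ this in turn gives $t_{l+1}\ge5\mu_{l+1}$. By induction $z_n^m\ne0$. Thus

$$\|\Psi\|>cL/2\quad\text{wherever }z_n^m=0. \tag{4.10}$$

Take $X_0=\mathbb R$ and number the $M=(m+1)n$ sites consecutively. Consider a point of $\mathcal X_i$ with $ln\le i<(l+1)n$. There $z_n^l=0$, so in a neighbourhood all the later times $t_{l+1},\dots,t_m$ are less than 1, and the later groups are mapped identically. Together with part 3) of Lemma 4.7, this gives both hypotheses of Lemma 4.8. Also $\Psi=\mathrm{id}+\Psi(0)$ near 0. So a method with at most $m$ full and at most $2^L<n$ forward evaluations returns a point with residual greater than $cL/2$, for a suitable operator (4.8).

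It remains to normalize. By (4.9), the operator $C_1^3\varphi(x/C_1^2)$ satisfies Condition A with $\kappa_1=C_1^2$. Its initial residual is $C_2\Lambda^mL$, where $C_2=6C_1^3/\eta$. This fixed rescaling turns methods into methods with the same numbers of evaluations, and it does not decrease residuals.

Take $C_0\ge\max(\Lambda,4C_2/c)$, and let $L$ be the largest power of two with $C_2\Lambda^mL\le h$. Then

$$L\ge cL/2>h/C_0^{m+1},$$

and (3.1) follows.

**Proof of part 2).** Let $m=0$, and let $E'\subset E$ be a finite-dimensional subspace containing $y^*$. Define $\Psi_{E'}$ on $\mathbb R\oplus(E')^n$ by the same formulas as $\Psi$, with one change. Every map $a,b,c$ in every triple is restricted to powers of $E'$ and followed by the coordinatewise orthogonal projection onto $E'$.

The shears (4.6) remain invertible and obey the same bounds. Consecutive transitions still fit together, because they fit by equalities of triples and by the cancellation of $P_\lambda$ against its inverse. So (4.9) holds for $\Psi_{E'}$, and the formula near 0 is unchanged.

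The computation of one pair $\Psi(\zeta)$, $\Psi'(\zeta)\omega$ involves $O(n)$ vectors of $E$. These are the arguments and values of the shears and their derivatives in the direction $\omega$. If $E'$ contains all of them, then $\Psi_{E'}$ gives the same pair.

Now repeat the proof of Lemma 4.8 in $\mathbb R^d$, keeping $U$ defined only on a finite-dimensional subspace of each site. All extensions of $U$ are made with new ranges orthogonal to the vectors named so far. For a request $(x,v)$, the vectors $\zeta=U^*x$ and $\omega=U^*v$ are therefore already determined. Compute $\Psi(\zeta)$ and $\Psi'(\zeta)\omega$, extend $U$ to their components, and answer by (4.8). As before, each request exposes at most one new site. Treat the returned point as one more request. It has $z_n^0=0$, so (4.10) applies to it.

Let $E'$ be spanned by $y^*$ and all vectors met in these at most $n$ computations. Then $\dim E'=O(n^2)$. Extend $U$ to $\mathbb R\oplus(E')^n$ by the same rule. The operator (4.8) built from $\Psi_{E'}$ reproduces all the answers, and its residual at the returned point exceeds $cL/2$.

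The construction needs $d\ge C_3n^3$, with $C_3$ absolute. Since $n=2^{L+1}$ and $L\le h/6$, this follows from $d\ge2^h$ if $C_0$ is large enough. □

### 4.4 Proof of Theorem 3.2

Let $L\ge1$ and $n=2^L$, and let $v_0,\dots,v_{n-1}$ be the standard basis of $\mathbb R^n$. We construct a smooth path of orthogonal matrices $Q(t)$, constant outside $[0,L]$, with $Q(0)=I$. At time $j$, the matrix $Q(j)$ will act on each consecutive block of $2^j$ indices, up to signs, as the cyclic shift that raises indices by one.

Divide these blocks into adjacent pairs. For $j\le t\le j+1$, put $Q(t)=Q(j)R(t)$, where $R(t)$ rotates, for each pair, the plane of the two last basis vectors through an angle growing from 0 to $\pi/2$. This merges the two cycles into one. One can arrange that $\|\dot Q\|\le2$ and $\|\ddot Q\|\le C$. At all times

$$Q(t)v_i\in\operatorname{span}(v_0,\dots,v_{i+1})\quad(i<n-1),\qquad\text{and}\qquad Q(L)v_{n-1}=\pm v_0.$$

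Put $\gamma=(\sqrt\kappa-1)/2$ and $R_0=e^{L/\gamma}$, and define

$$\Psi(x)=Q(\gamma\ln\|x\|)\,x-2R_0v_0.$$

For $\|x\|\le1$ this map is a translation. With $\hat x=x/\|x\|$ and the skew-symmetric matrix $\Omega=Q^T\dot Q$, one has

$$\Psi'(x)=Q\,(I+\gamma\,\Omega\hat x\hat x^T).$$

Since $\Omega\hat x\perp\hat x$, the inverse of the last factor is $I-\gamma\,\Omega\hat x\hat x^T$. So $\|\Psi'\|$ and $\|\Psi'^{-1}\|$ are at most $1+2\gamma=\sqrt\kappa$. Also $\|\Psi''\|\le C_4$, with an absolute constant $C_4\ge1$.

Let $x_{n-1}=0$. If $\|x\|\le R_0$, then $\|\Psi(x)\|\ge R_0$ by the triangle inequality. If $\|x\|\ge R_0$, then $\langle\Psi(x),v_0\rangle=-2R_0$. By Lemma 4.8 with $M=n-1$ and $m=0$, fewer than $n-1$ forward evaluations therefore leave a residual at least $R_0>1$ for a suitable operator (4.8).

The rescaled operator $\kappa C_4\,\varphi\big(x/(\sqrt\kappa\,C_4)\big)$ satisfies Condition A whenever $h\ge4C_4R_0$. Take

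$$L=\lfloor\gamma\ln(h/4C_4)\rfloor.$$

Since $\gamma\le1$ and $\gamma\ln2\ge(\ln\kappa)/6$, one has $2^L\ge c\,h^{(\ln\kappa)/6}$ with an absolute $c>0$. For $L\ge1$ this proves the theorem. For $L\le0$ the asserted bound is nonpositive, and there is nothing to prove. □

## References

[1] R. Airapetyan, *Continuous Newton method and its modification,* Appl. Anal., **73** (1999), pp. 463–484.

[2] Y. Benyamini, Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible,* Proc. Amer. Math. Soc., **88** (1983), pp. 439–445.

[3] N. Boullé, D. Halikias, S.E. Otto, A. Townsend, *Operator learning without the adjoint,* J. Mach. Learn. Res., **25** (2024).

[4] H.-J. Briegel, W. Dür, J.I. Cirac, P. Zoller, *Quantum repeaters: the role of imperfect local operations in quantum communication,* Phys. Rev. Lett., **81** (1998), pp. 5932–5935.

[5] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I,* Math. Program., **184** (2020), pp. 71–120.

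[6] K. Deimling, *Nonlinear Functional Analysis,* Springer-Verlag, 1985.

[7] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$,* arXiv:2602.04842 (2026).

[8] M.K. Gavurin, *Nonlinear functional equations and continuous analogues of iterative methods,* Izv. Vuzov. Ser. Matematika, **5** (1958), pp. 18–31.

[9] V.L. Klee, *Some topological properties of convex sets,* Trans. Amer. Math. Soc., **78** (1955), pp. 30–45.

[10] D.A. Knoll, D.E. Keyes, *Jacobian-free Newton–Krylov methods: a survey of approaches and applications,* J. Comput. Phys., **193** (2004), pp. 357–397.

[11] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn, *Nonlinear dimension reduction via outer bi-Lipschitz extensions,* in Proc. 50th ACM Symposium on Theory of Computing, 2018.

[12] N.M. Nachtigal, S.C. Reddy, L.N. Trefethen, *How fast are nonsymmetric matrix iterations?,* SIAM J. Matrix Anal. Appl., **13** (1992), pp. 778–795.

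[13] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization,* Wiley, 1983.

[14] B. Polyak, A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations,* Optim. Methods Softw., **35** (2020); arXiv:1703.07810.

[15] I.J. Schoenberg, *Metric spaces and positive definite functions,* Trans. Amer. Math. Soc., **44** (1938), pp. 522–536.

[16] S. Ulm, *On iterative methods with the successive approximation of the inverse operator,* Izv. AN Est. SSR, Ser. Fizika, Matematika, **16** (1967), pp. 403–411.

[17] J. Väisälä, *A proof of the Mazur–Ulam theorem,* Amer. Math. Monthly, **110** (2003), pp. 633–635.

[18] N. Yudin, A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems,* arXiv:2612.00355 (2026).
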